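# Convex Quantile Surrogates via Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can be trained under a rate constraint by replacing its threshold with an estimated quantile of its scores. The estimate is concave in the parameters for every distribution only when its weights are nonincreasing in the rank. Kernel estimators violate this condition, so the losses built from them are treated as nonconvex.

We determine exactly which unimodal weights $\phi$ give a convex loss for all log-concave data, with no symmetry assumption. In every dimension $d\ge2$ the condition is $\phi(0+)\ge\frac32\int_0^1\phi(u)\sqrt{1-u}\,du$. The same condition suffices for the heavy-tailed class of $(-1)$-concave laws, and when it fails there are log-concave problems with spurious local minima. It follows that the Gaussian kernel has a critical bandwidth for convexity exactly when the target recall exceeds $5/7$. We also find the largest concave average of quantiles lying below the $c$-quantile. Its gap is $3c/(2+c)$ times that of the usual tail mean. The proofs rest on a sharp inequality for moments of inertia of sections.

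## 1 Introduction

Many classifiers must operate at a prescribed recall or coverage. Mackey, Luo and Eban [14] remove such a constraint by substitution. The threshold attaining recall $1-c$ is the $c$-quantile of the positive scores, and an estimate of this quantile can be placed inside the loss.

Their estimators present a dilemma. The mean of the scores below the quantile gives a convex loss for linear models, but it can lie far from the quantile. A Gaussian kernel estimator is more accurate, but its loss is not convex. Their experiments use the kernel. Restarts help on two real datasets, while on a synthetic problem they see no dependence on the initialization.

The bandwidth is introduced in [14] to trade variance against bias. We ask whether it also controls convexity: *how much must a quantile be smoothed before the loss is convex on all well-shaped data?* A Gaussian kernel centered at $c>0$ is never monotone, so the classical criterion gives no answer. We find that only a small amount of smoothing is needed, provided that enough weight reaches the lowest ranks.

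Our contribution has three parts. First, we characterize the unimodal weights that give a convex population loss for all log-concave or $(-1)$-concave data. A single distribution, the uniform law on a triangle, is the worst case for all such weights. Second, we compute the critical Gaussian bandwidth and the best concave lower bound on the quantile. Finally, we obtain a global convergence guarantee for stochastic gradient descent with kernel estimators.

## 2 Related Work

A weighted average of quantiles is concave for all distributions exactly when its weights are nonincreasing [1, 9]. Among such functionals, the tail mean (conditional value-at-risk) is the best one-sided bound on a quantile [5, 6]. It is also the tightest member of the family of convex approximations of chance constraints in [16]. Adam et al. [2] compare convex and nonconvex thresholds for classification in this distribution-free setting.

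Symmetry changes the picture. Meyer and Reisner [15], and independently Ball, proved that flotation surfaces of centrally symmetric convex bodies are convex. Equivalently, quantiles below the median are concave in the linear functional. This was applied to symmetric log-concave chance constraints in [12] and extended to symmetric heavy-tailed convex measures by Bobkov [3]. Without symmetry the statement fails at every level, already for a triangle. Positive results exist for particular families, such as those of Gach and Hochgerner [10] in the far tails of log-normal portfolios. We know of no earlier characterization of non-monotone weights for general log-concave laws.

Two of our tools are borrowed. The relation between the curvature of a tail mean and the moment of inertia of a section goes back to Dupin, and its counterpart for quantiles appears in [11]. Our reduction to affine potentials adapts the extreme point approach to localization of Fradelizi and Guédon [7, 8], including their way of splitting a density. We give that argument in full, because our functionals involve restrictions to lines and are not weakly continuous.

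## 3 Convex Quantile Surrogate Losses

For an integrable random variable $Z$, let
$$q_u(Z)=\inf\{t:P(Z\le t)\ge u\},\qquad G_u(Z)=\int_0^u q_v(Z)\,dv.$$

**Definition 3.1.** A *unimodal weight* is a bounded, right-continuous function $\phi\ge0$ on $(0,1)$ that is nondecreasing on $(0,u_0)$ and nonincreasing on $(u_0,1)$ for some $u_0\in[0,1]$. We set
$$Q_\phi(Z)=\int_0^1\phi(u)q_u(Z)\,du=\phi(1-)\,EZ-\int_{(0,1)}G_u(Z)\,d\phi(u).\tag{1}$$

The second expression follows by integration by parts. We do not require $\bar\phi=\int\phi$ to equal one. The population versions of the Gaussian kernel, interval and lower bound estimators of [14] all have this form.

**Definition 3.2.** A random vector belongs to the class $\mathcal C$ if it has a finite mean and, on its affine hull of dimension $k$, has a density $V^{-(k+1)}$ with $V$ convex and $(0,\infty]$-valued. Constant vectors are included.

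These are the integrable $(-1)$-concave laws. By Borell's characterization [4], the class is closed under affine maps and under conditioning on convex sets. It contains all log-concave laws, as well as the multivariate Student and Pareto laws with finite mean.

Let $X\in\mathbb R^d$ be drawn from the constrained population, and let $X'$ be drawn from the population on which the loss is paid. For precision at a fixed recall, these are the positives and the negatives. Write $Q_\phi(w)=Q_\phi(w^\top X)$. With $l(z)=\log(1+e^z)$, the population surrogate loss is
$$L(w)=E\,l\big(w^\top X'-Q_\phi(w)\big).$$

**Proposition 1 (Convexity).** *For a unimodal weight $\phi$, the following are equivalent.*

*(a) The weight satisfies*
$$\phi(0+)\ \ge\ \frac32\int_0^1\phi(u)\sqrt{1-u}\,du.\tag{2}$$

*(b) $Q_\phi(w)$ is concave for every $X\in\mathcal C$, in every dimension.*

*(c) $L$ is convex for every $X\in\mathcal C$ and every integrable $X'$.*

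*(d) For all log-concave $X,X'$ in dimension at most two, every local minimum of $L$ over the unit ball is global.*

*If (2) fails, then (b) fails for the uniform law on a triangle.*

All proofs are in Appendix A. Proposition 1 depends on three lemmas, the first of which is the main geometric result.

Call $p=V^{-3}$ *regular* if $V:\mathbb R^2\to(0,\infty]$ is convex and lower semicontinuous, and its domain is bounded with nonempty interior. Such a $p$ is bounded, and it is continuous off the boundary of the domain. Define
$$S_p(t)=\int_t^\infty\!\!\int p(s,y)\,dy\,ds,\qquad M_p(t)=\min_m\int(y-m)^2p(t,y)\,dy.$$
Thus $M_p(t)$ is the moment of inertia of a section about its own centroid, and $S_p(t)$ is the mass beyond that section.

**Lemma 1.** *For regular $p$, the function $M_p/S_p^{3/2}$ is nondecreasing on the interval where $0<S_p<\int p$.*

**Lemma 2.** *Let $(T,Y)$ have a regular density, and let $p_r$ be the density of $(T+rY,Y)$. For $0<u<1$,*
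$$\frac{d^2}{dr^2}G_u(T+rY)=-M_{p_r}\big(q_u(T+rY)\big).$$

**Lemma 3.** *Let $\phi$ be a unimodal weight satisfying (2). If $k\ge0$ is bounded and $k(u)/(1-u)^{3/2}$ is nondecreasing, then $\int_{(0,1)}k\,d\phi\le0$.*

The ratio in Lemma 1 is constant for a triangle whose base is parallel to the sections and whose apex points to the right. Hence the exponent $3/2$ is optimal.

The concavity index $-1$ is optimal too. For $0<\nu<1$, the density proportional to $(1+t)^{-2-\nu}$ on $\{t\ge0,\ |y|\le1\}$ defines a $(-1/\nu)$-concave law. Its ratio $M_p/S_p^{3/2}$ is proportional to $(1+t)^{(\nu-1)/2}$, which decreases. Monotonicity therefore also fails for its large bounded truncations.

## 4 Choosing the Quantile Estimator

### 4.1 Kernel estimators

By (2), a nonzero weight that vanishes near $u=0$ never guarantees convexity. This excludes the interval estimator of [14]. The Gaussian kernel succeeds because of its tail.

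**Proposition 2 (Critical Bandwidth).** *Let $\phi(u)\propto e^{-(u-c)^2/2h^2}$ with $0<c<1$. If $c\ge2/7$, then (2) fails for every $h>0$. If $c<2/7$, then (2) holds exactly when $h\ge h^*(c)$, where $h^*(c)$ is the unique positive solution of*
$$\frac32\int_0^1\sqrt{1-u}\;e^{(2cu-u^2)/2h^2}\,du=1.\tag{3}$$
*As $c\to0$,*
$$h^*(c)\sim\frac{c}{\sqrt{2\log(1/c)}}.$$

In particular $h^*(c)/c\to0$. At high recall, the loss can be convex even though almost all of the weight lies on levels $(1\pm o(1))c$.

For a recall of $0.95$ we have $0.02<h^*<0.025$. Indeed, the left side of (3) is at most $\frac32\sqrt{2\pi}\,h\,e^{c^2/2h^2}$, which is below $0.7$ at $h=0.025$. At $h=0.02$, the interval $[0,0.1]$ alone contributes more than $1.5$. So at this recall, the bandwidth $h=0.05$ used in [14] gives a convex loss for every $X\in\mathcal C$, however skewed.

The criterion also has an exact form for minibatches. Consider an estimator $\sum_i a_is_{(i)}$ built from the order statistics of $b$ independent scores, where $a_i\ge0$ is a unimodal sequence. Its expectation is $Q_\phi$ with
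$$\phi(u)=b\sum_{i=1}^b a_i\binom{b-1}{i-1}u^{i-1}(1-u)^{b-i}.$$
This weight is unimodal by Descartes' rule of signs applied to $\phi'$. Evaluating the beta integrals in (2), the expected estimate is concave for all $X\in\mathcal C$ if and only if
$$b\,a_1\ \ge\ \frac32\sum_{i=1}^b a_i\prod_{j=b-i+1}^{b}\frac{2j}{2j+1}.$$
For $b=3$ this reads $5a_1\ge3a_2+2a_3$, whereas arbitrary distributions require $a_1\ge a_2\ge a_3$.

### 4.2 Lower bound estimators

A threshold that never exceeds $q_c$ is safe for the recall constraint even when the distributional assumption is wrong. The tail mean $G_c/c$ is such a threshold. On $\mathcal C$, most of its conservatism is unnecessary for convexity.

**Proposition 3 (Best Lower Bound).** *For $0<c<1$, let*
$$Q_c^*=\frac{2(1-c)}{2+c}\,q_c+\frac{3c}{2+c}\cdot\frac{G_c}{c}.$$

*(i) $Q_c^*(w^\top X)$ is concave in $w$ for every $X\in\mathcal C$.*

*(ii) Let $\mu$ be any probability measure on $(0,1)$ such that $Q_\mu=\int q_u\,d\mu(u)$ is at most $q_c$ on all bounded random variables. Suppose $Q_\mu(w^\top X)$ is concave whenever $X$ is uniform on a planar convex body. Then $Q_\mu\le Q_c^*$ on all bounded random variables.*

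Part (ii) does not assume unimodality. For every score distribution,
$$q_c-Q_c^*=\frac{3c}{2+c}\Big(q_c-\frac{G_c}{c}\Big).$$
At recall $0.95$ the gap is about $7\%$ of that of the tail mean, and at recall $0.99$ it is about $1.5\%$.

Part (i) can also be stated for risk measures. With $\mathrm{VaR}_c=q_c$ and $\mathrm{ES}_c=(1-c)^{-1}\int_c^1q_u\,du$, it says that $3\,\mathrm{ES}_c-2\,\mathrm{VaR}_c$ is subadditive, at every level $c$, for risks whose joint law is in $\mathcal C$.

## 5 Convergence Bounds

The guarantee for stochastic gradient descent in [14] covers only the tail mean, and it has a minibatch error of order $b^{-1/2}$. Proposition 1 gives a guarantee for kernel estimators.

At parameters $w$, draw fresh independent samples $X_1,\dots,X_b$ and $X'$. Let $\rho_i$ be the rank of $w^\top X_i$, with ties broken at random, and set
$$\hat v=\frac1b\sum_{i=1}^b\phi(\rho_i/b)X_i,\qquad \hat g=l'\big(w^\top(X'-\hat v)\big)(X'-\hat v).$$
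Here $w^\top\hat v$ is the kernel estimate and $\hat g$ is the minibatch gradient. Starting from $w=0$, repeatedly project $w-\gamma\hat g$ onto the ball of radius $B$.

**Proposition 4.** *Let $\phi\in C^2[0,1]$ be a unimodal weight satisfying (2), with $|\phi|,|\phi'|,|\phi''|\le H$. Let $X\in\mathcal C$ have a density on $\mathbb R^d$, and let $E\|X\|^2,E\|X'\|^2\le R^2$. Put $R_1=(1+H)R$ and $\gamma=B/(R_1\sqrt n)$. The average $\bar w$ of the first $n$ iterates satisfies*
$$E\,L(\bar w)\le\min_{\|w\|\le B}L(w)+\frac{BR_1}{\sqrt n}+\frac{C}{b},$$
*where $C$ depends only on $B$, $R$ and $H$.*

Minibatch bias of order $1/b$ under smoothness assumptions is a known phenomenon (see [13]). What (2) adds is the comparison with the global minimum.

## 6 Conclusion

For log-concave and $(-1)$-concave populations, one linear inequality decides whether a unimodal quantile estimator always gives a convex surrogate. It admits estimators much closer to the quantile than the tail mean.

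The results concern linear scores and population losses. The kernel loss on a fixed finite dataset can still be nonconvex. The shape assumption applies to the constrained population, so it is more natural for recall than for Precision@K, where that population is a mixture of classes. We leave the characterization of multimodal weights open.

## A Proofs

We use one elementary estimate twice. Let $V\ge0$ be convex on $\mathbb R^2$, with $V\le N$ on a triangle $\Delta$, and let $V(x)\le v$ for some point $x$ and some $0<v\le N$. Then $V\le2v$ on $(1-v/N)x+(v/N)\Delta$, so
$$\int V^{-3}\ \ge\ \frac{|\Delta|}{8N^2v}.\tag{4}$$

We also note that, by integration by parts, (2) is equivalent to
$$\int_{(0,1)}(1-u)^{3/2}\,d\phi(u)\le0.\tag{5}$$

### Proof of Proposition 1

**(a) ⇒ (b).** For integrable $Z$, the function $k(u)=uEZ-G_u(Z)$ is concave and vanishes at $0$ and $1$. Hence $k\ge0$ and $k(u)/(1-u)$ is nondecreasing, so Lemma 3 applies. Since $\int k\,d\phi=-\int\phi k'$, it gives
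$$Q_\phi(Z)\le\bar\phi\,EZ.\tag{6}$$

Restrict $w$ to a line $w_0+rw_1$, and let $(T,Y)=(w_0^\top X,w_1^\top X)\in\mathcal C$. We must show that $Q_\phi(T+rY)$ is concave in $r$.

Suppose first that $(T,Y)$ is supported on a line. Then $T+rY=\alpha(r)+\beta(r)Z$ with $\alpha,\beta$ affine and $EZ=0$. Therefore
$$Q_\phi(T+rY)=\bar\phi\,\alpha(r)+\beta(r)_+\,Q_\phi(Z)+\beta(r)_-\,Q_\phi(-Z),$$
which is concave because $Q_\phi(\pm Z)\le0$ by (6).

Otherwise $(T,Y)$ has a density $V^{-3}$. Its conditionings on growing discs converge to it in the Wasserstein distance $W_1$, and
$$|Q_\phi(Z)-Q_\phi(Z')|\le\|\phi\|_\infty W_1(Z,Z').$$
So we may assume that the support is bounded. By (4), $\inf V>0$. Replacing $V$ by its lower semicontinuous hull changes it on a null set and makes the density regular.

Let $k_r(u)=M_{p_r}(q_u(T+rY))$, which is bounded uniformly in $r$ and $u$. By (1) and Lemma 2,
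$$\frac{d^2}{dr^2}Q_\phi(T+rY)=\int k_r\,d\phi.\tag{7}$$
Each $p_r$ is regular and $S_{p_r}(q_u)=1-u$. Lemma 1 shows that $k_r(u)/(1-u)^{3/2}$ is nondecreasing, so (7) is nonpositive by Lemma 3.

**(b) ⇒ (c) ⇒ (d).** The function $l$ is convex and increasing, and local minima of convex functions on convex sets are global.

**(d) ⇒ (a).** Suppose (2) fails. Let $(T,Y)$ be uniform on $\{t\ge0,\ |y|\le1-t\}$. Then $S(t)=(1-t)^2$ and $M(t)=\frac23(1-t)^3$, so $k_0(u)=\frac23(1-u)^{3/2}$. By (7) and the failure of (5), the even function $r\mapsto Q_\phi(T+rY)$ has a strict local minimum at $0$. This proves the last assertion of the proposition.

Take $X'$ equal to a constant $x$. Then $L=l(-\Gamma)$, where $\Gamma(w)=Q_\phi(w)-w^\top x$ is continuous and positively homogeneous. There are two cases.

- *Suppose $Q_\phi(T)+Q_\phi(-T)\le0$.* Let $X=(T,Y)$ and $x=(Q_\phi(T),\varepsilon)$. Then $\Gamma\le0$ on the line $w_2=0$. For small $\varepsilon>0$, the maximum of $\Gamma$ over the closed upper half disc is positive. A maximizer therefore has $w_2>0$, and it is a local maximizer on the disc. It is not global, since $\Gamma(w_1,-w_2)=\Gamma(w_1,w_2)+2\varepsilon w_2$.

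- *Suppose $Q_\phi(T)+Q_\phi(-T)>0$.* Let $X=T$, and choose $x$ strictly between $-Q_\phi(-T)$ and $Q_\phi(T)$, but not at the midpoint. Then $\Gamma(1)$ and $\Gamma(-1)$ are positive and distinct, and both are local maxima on $[-1,1]$.

In both cases (d) fails. The gaps between these values are strict, so a spurious minimum persists when $X'$ is Gaussian with mean $x$ and small variance. ∎

### Proof of Proposition 2

Let $U$ have density $\frac32\sqrt{1-u}$, so that $EU=2/5$ and $EU^2=8/35$. Dividing (2) by $\phi(0)$ turns it into $\Lambda(1/2h^2)\le1$, where
$$\Lambda(\beta)=E\,e^{\beta(2cU-U^2)}.$$
The function $\Lambda$ is strictly convex and tends to infinity as $\beta\to\infty$. Moreover $\Lambda(0)=1$ and $\Lambda'(0)=\frac45(c-\frac27)$. Hence $\{\beta>0:\Lambda(\beta)\le1\}$ is empty for $c\ge2/7$, and is an interval $(0,\beta^*]$ otherwise.

For $h\le c\le1/4$, completing the square shows that $\Lambda(1/2h^2)$ lies between two absolute positive multiples of $he^{c^2/2h^2}$. Take $c^2/h^2=2(1\pm\varepsilon)\log(1/c)$. As $c\to0$, this quantity tends to infinity for the plus sign and to zero for the minus sign. The asymptotic formula follows. ∎

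### Proof of Proposition 3

**(i)** Let $\kappa=\frac{3}{2(1-c)}$ and $\phi_n=\kappa\mathbf 1_{(0,c)}+n\mathbf 1_{[c,c+1/n)}$ for large $n$. This weight is unimodal, and
$$\frac32\int\phi_n\sqrt{1-u}\,du\le\kappa\big(1-(1-c)^{3/2}\big)+\frac32\sqrt{1-c}=\kappa.$$
So $Q_{\phi_n}$ is concave by Proposition 1. The support of $w^\top X$ is an interval, so its quantile function is continuous. Hence $Q_{\phi_n}\to\kappa G_c+q_c$, which is a positive multiple of $Q_c^*$.

**(ii)** Testing $Q_\mu\le q_c$ on a Bernoulli variable with $P(Z=0)=c$ shows that $\mu$ is supported in $(0,c]$. We will prove that
$$\mu(0,a]\ge\frac{3a}{2+c}\qquad(0<a<c).\tag{8}$$
The right side is the distribution function of the weights of $Q_c^*$. Since $q_u$ is nondecreasing in $u$, (8) implies the claim. It suffices to treat values of $a$ that are not atoms of $\mu$.

*A convex body.* Define a continuous function $k$ by
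$$k(u)=\begin{cases}k(a)\,u/a,&0\le u\le a,\\ \tfrac12\sqrt{1-c}\,(2+c-3u),&a\le u\le c,\\ (1-u)^{3/2},&c\le u\le1.\end{cases}$$
The function $k^{2/3}$ is concave on $[0,c]$, linear on $[c,1]$ and differentiable at $c$, so it is concave. Put
$$t(u)=\int_0^u\frac{dv}{2k(v)^{1/3}},\qquad \omega(t(u))=k(u)^{1/3}.$$
Then $\omega'(t(u))=(k^{2/3})'(u)$ is nonincreasing. So $\{|y|\le\omega(t)\}$ is a convex body of area one. If $(T,Y)$ is uniform on it, then $q_u(T)=t(u)$.

*Its quantiles.* Extend $\omega$ by zero. For $r>0$,
$$P(T+rY\le t)-P(T\le t)=r\int_0^\infty\big[(\omega(t+rz)-z)_+-(\omega(t-rz)-z)_+\big]\,dz.$$
Since $\omega$ is locally Lipschitz on $(0,t(1))$, this is $O(r^2)$ uniformly on compact subsets of that interval. Away from $t(a)$ it equals $r^2\omega^2\omega'+o(r^2)$, locally uniformly. The density of $T$ is $2\omega$, so for $u\ne a$,
$$\frac{q_u(T+rY)-q_u(T)}{r^2}\longrightarrow-\frac{\omega\omega'}{2}=-\frac{k'(u)}3.$$

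The quotient is bounded uniformly for $u\in[a/2,c]$ and small $r$. For $u\le a/2$ and small $r$, the relevant caps lie in the parabolic part $t\ge3y^2/(4k'(0))$ of the body. An area-preserving shear of the parabola shows that the quotient there is exactly $-k'(0)/3$.

*Conclusion.* The function $r\mapsto Q_\mu(T+rY)$ is even and concave, so it is largest at $0$. Dominated convergence gives $\int k'\,d\mu\ge0$, that is,
$$\frac{2+c-3a}{a}\,\mu(0,a]\ \ge\ 3\big(1-\mu(0,a]\big).$$
This rearranges to (8). ∎

### Proof of Proposition 4

Fix $w$ in the ball. If $w\ne0$, let $U_i=F(w^\top X_i)$, where $F$ is the distribution function of $w^\top X$. If $w=0$, let the $U_i$ be independent uniform variables used to break ties. Put $v=E[\phi(U_1)X_1]$, so that $Q_\phi(w)=w^\top v$.

*A subgradient.* We claim that $v$ is a supergradient of $Q_\phi$ at $w$. For $w=0$ this is (6). For $w\ne0$, use
$$G_u(w^\top X)=\min\{w^\top E[\zeta X_1]:\ 0\le\zeta\le1,\ E\zeta=u\}.$$
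The vectors $E[\zeta X_1]$ form a compact convex set, and the minimizer $\zeta=\mathbf 1\{U_1\le u\}$ is unique. Hence $\nabla_wG_u=E[\mathbf 1\{U_1\le u\}X_1]$, and (1) gives $\nabla Q_\phi(w)=v$. Concavity proves the claim.

Consequently, with $z=w^\top(X'-v)$, the vector $g^*=E[l'(z)(X'-v)]$ is a subgradient of $L$ at $w$.

*The bias.* Given $(X_i,U_i)$, the variable $\rho_i-1$ is binomial with parameters $(b-1,U_i)$. So $\rho_i/b-U_i$ has conditional mean in $[0,1/b]$ and conditional second moment at most $1/b$. Let $e=\hat v-v$. Comparing $\hat v$ with $\frac1b\sum\phi(U_i)X_i$, Taylor's formula and Minkowski's inequality give
$$\|Ee\|\le\frac{3HR}{2b},\qquad E\|e\|^2\le\frac{4H^2R^2}{b}.$$

Now
$$\hat g-l'(z)(X'-v)=\big[l'(z-w^\top e)-l'(z)\big](X'-v-e)-l'(z)e.$$
The bracket is at most $B\|e\|/4$ in absolute value, and it differs from $-l''(z)w^\top e$ by at most $B^2\|e\|^2/8$. Since $e$ is independent of $X'$,
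$$\|E\hat g-g^*\|\le\Big(1+\frac{BR_1}4\Big)\|Ee\|+\Big(\frac B4+\frac{B^2R_1}8\Big)E\|e\|^2=O(1/b).$$
Also $E\|\hat g\|^2\le R_1^2$.

*Summation.* For any $w^*$ in the ball, nonexpansiveness of the projection gives
$$\sum_{j=1}^n\hat g_j^\top(w_j-w^*)\le\frac{B^2}{2\gamma}+\frac\gamma2\sum_{j=1}^n\|\hat g_j\|^2.$$
Take expectations and replace each $\hat g_j$ by the corresponding subgradient. This costs $O(1/b)$ per term, since $\|w_j-w^*\|\le2B$. Dividing by $n$ and using the convexity of $L$ completes the proof. ∎

### Proof of Lemma 1

We first treat affine $V$. We then show that any counterexample yields an extremal one, and that an extremal one has affine $V$.

**Step 1: $V$ is affine on its domain.** The domain is then a compact convex set. By a small perturbation, we may assume that the coefficient of $y$ in $V$ is nonzero. Using $z=V(t,y)$ in place of $y$ multiplies $M$ and $S$ by constants. So let $p=z^{-3}$ on $\{\alpha(t)\le z\le\beta(t)\}$, where $\alpha>0$ is convex and $\beta$ is concave.

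Put $\tau=(\beta-\alpha)/(\beta+\alpha)$. Direct integration gives
$$f:=-S'=\tfrac12(\alpha^{-2}-\beta^{-2}),\qquad M=\log\frac\beta\alpha-2\tau=2\operatorname{artanh}\tau-2\tau\ \ge\ \tfrac23\tau^3.$$
These functions are locally Lipschitz. It therefore suffices to prove $-M'S\le\frac32fM$ at each point where $\alpha$ and $\beta$ are differentiable.

Translate such a point to $t=0$, and evaluate $\alpha,\beta$ and their derivatives there. Differentiating $M$ gives
$$-M'=\kappa\tau^2,\qquad\text{where }\kappa=\frac{\alpha'}\alpha-\frac{\beta'}\beta.$$
We may assume $\kappa>0$.

The map $(t,z)\mapsto(\xi,\zeta)=(t/z,1/z)$ has Jacobian of absolute value $z^{-3}$. So $S(0)$ is the area of the image of the part of the domain with $t\ge0$. On that part, $\alpha+\alpha't\le z\le\beta+\beta't$. The image therefore lies in the triangle
$$\xi\ge0,\qquad \frac1\beta-\frac{\beta'}\beta\,\xi\ \le\ \zeta\ \le\ \frac1\alpha-\frac{\alpha'}\alpha\,\xi,$$
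whose area is $(\alpha^{-1}-\beta^{-1})^2/(2\kappa)=f\tau/\kappa$. Hence $-M'S\le f\tau^3\le\frac32fM$.

**Step 2: counterexamples are uniformly bounded.** Suppose monotonicity fails for some regular density at $t_0<t_1$. Rescale so that $t_0=0$ and $t_1=1$, restrict to $t\ge0$, and normalize the mass to one. Let $\rho=S(1)\in(0,1)$, and choose a box $\Omega=[0,R]\times[-R,R]$ containing the support.

Let $\mathcal P$ be the set of regular probability densities supported in $\Omega$ with $S_p(1)=\rho$. Define
$$D(p)=\rho^{3/2}M_p(0)-M_p(1).$$
For some $\eta>0$, the set $\mathcal P_\eta=\{p\in\mathcal P:D(p)\ge\eta\}$ is nonempty. We show that its members are uniformly bounded.

Fix $N$ with $N^{-3}<\min\{\rho/(2R^2),\ \eta/(16R^3)\}$, and let $p=V^{-3}\in\mathcal P_\eta$. Since $S_p(1)=\rho$, some point $x_1$ with $t\ge1$ has $V(x_1)\le N$. Let $\delta(\lambda)$ be the length of the segment $J_\lambda=\{t=0,\ V\le\lambda\}$.

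For $\lambda\le N$ and $x\in J_\lambda$, consider the triangle with base $J_\lambda$ and apex $(1-\lambda/N)x+(\lambda/N)x_1$. Its height is at least $\lambda/N$, and $V\le2\lambda$ on it. Its mass is at most one, so $\delta(\lambda)\le16N\lambda^2$.

Take moments about a minimizer of $V(0,\cdot)$, and write $V^{-3}=\int_V^\infty3\lambda^{-4}\,d\lambda$. This gives
$$\eta\le M_p(0)\le3\int_0^\infty\delta(\lambda)^3\lambda^{-4}\,d\lambda\le768N^3\delta(N)+8R^3N^{-3}.$$
In the last step we used $\delta(\lambda)^3\le\delta(N)(16N\lambda^2)^2$ for $\lambda\le N$, and $\delta(\lambda)\le2R$ for $\lambda>N$. Hence $\delta(N)\ge\eta/(1536N^3)$.

Applying (4) to the triangle with base $J_N$ and apex $x_1$ now gives $\min V\ge\delta(N)/(16N^2)$. This lower bound is uniform over $\mathcal P_\eta$.

**Step 3: an extremal counterexample exists.** We use the following facts on epi-convergence [17, Theorems 7.6 and 7.17]. Every sequence of convex functions $V_j$ has a subsequence that epi-converges to a lower semicontinuous convex function $V$, possibly identically infinite. Along this subsequence, $\liminf V_j\ge V$ everywhere. If the domain of $V$ has interior, then $V_j\to V$ pointwise off its boundary.

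Apply this to a sequence $p_j=V_j^{-3}$ in $\mathcal P_\eta$, and let $p=V^{-3}$. By Step 2 and the reverse Fatou lemma, $p$ is bounded and $\int p\ge1$. So $p$ is regular and $p_j\to p$ almost everywhere. By bounded convergence, $p_j\to p$ in $L^2$ and $p\in\mathcal P$.

Since $0<\rho<1$, the line $t=1$ passes through the interior of the domain, so it meets the boundary in at most two points. Thus $M_{p_j}(1)\to M_p(1)$. On the line $t=0$, the reverse Fatou lemma, applied with an $m$ that is optimal for $p$, gives $\limsup M_{p_j}(0)\le M_p(0)$. Hence $D(p)\ge\limsup D(p_j)$.

It follows that $D$ attains a maximum $D^*>0$ on $\mathcal P$, and that the maximizers form a compact subset of $L^2$. Choose a maximizer $p=V^{-3}$ for which $\int p^2$ is largest.

**Step 4: this $V$ is affine.** Fix an interior point $x_0$ of the domain, off the lines $t=0$ and $t=1$. For $\xi$ in the open unit disc of $\mathbb R^2$, put
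$$\ell_\xi(x)=2V(x_0)+\frac{\xi\cdot(x-x_0)}{1-|\xi|},\qquad p_1^\xi=\max(V,\ell_\xi)^{-3},\qquad p_2^\xi=p-p_1^\xi.$$
For $|\xi|=1$, let $p_1^\xi$ and $p_2^\xi$ be the restrictions of $p$ to $\xi\cdot(x-x_0)\le0$ and $\xi\cdot(x-x_0)\ge0$, respectively.

All of these functions are regular. Only $p_2^\xi$ with $|\xi|<1$ needs checking. It equals $(p-(\ell_\xi)_+^{-3})_+$, so it is upper semicontinuous. It is positive exactly on the convex set $\{V<\ell_\xi\}$, which contains a neighborhood of $x_0$. On that set,
$$(p_2^\xi)^{-1/3}=\ell_\xi\,\psi(V/\ell_\xi),\qquad \psi(s)=s(1-s^3)^{-1/3}.$$
The Taylor coefficients of $\psi$ are nonnegative, so $\psi$ is convex and increasing on $[0,1)$. Its perspective $(v,\ell)\mapsto\ell\,\psi(v/\ell)$ is therefore jointly convex and increasing in $v$. Since $V$ is convex and $\ell_\xi$ is affine, the composition is convex.

Let $m$ be the centroid of $p(0,\cdot)$, which exists because $M_p(0)>0$. Define
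$$\Psi(\xi)=\Big(S_{p_1^\xi}(1)-\rho\int p_1^\xi,\ \ \int(y-m)\,p_1^\xi(0,y)\,dy\Big).$$
This map is continuous on the closed disc by dominated convergence. At a boundary point $\xi$, pointwise convergence can fail only on a line through $x_0$, and that line meets $t=0$ at most once.

Both coordinates vanish when $p_1^\xi$ is replaced by $p$, so $\Psi$ is odd on the unit circle. By the Borsuk–Ulam theorem, $\Psi(\xi)=0$ for some $\xi$ in the closed disc.

For this $\xi$, write $p_i^\xi=\theta_i\bar p_i$ with $\int\bar p_i=1$. Then $\theta_i>0$, $\theta_1+\theta_2=1$ and $\bar p_i\in\mathcal P$. The point $m$ is optimal for both sections at $t=0$, so
$$M_p(0)=\sum_i\theta_iM_{\bar p_i}(0),\qquad M_p(1)\ge\sum_i\theta_iM_{\bar p_i}(1).$$
The inequality holds because the minimum of a sum is at least the sum of the minima.

Thus $D^*\le\theta_1D(\bar p_1)+\theta_2D(\bar p_2)$, and both $\bar p_i$ are maximizers. By the strict convexity of $\int p^2$ and the choice of $p$, we get $\bar p_1=\bar p_2=p$ almost everywhere.

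This is impossible when $|\xi|=1$. So $\max(V,\ell_\xi)=\theta_1^{-1/3}V$ almost everywhere on the domain. Since $\theta_1<1$, this forces $V=\theta_1^{1/3}\ell_\xi$ on the interior. The identity extends to the closure, because a closed convex function takes its boundary values as limits along segments from the interior.

Step 1 now gives $M_p(t)/S_p(t)^{3/2}\le M_p(1)/\rho^{3/2}$ for $0<t<1$. The domain is a compact convex set that meets $t=0$, so its sections converge as $t\downarrow0$. In the limit we obtain $D(p)\le0$, a contradiction. ∎

### Proof of Lemma 2

Let $\Phi(t,r)=E(t-T-rY)_+$. Then
$$G_u(T+rY)=uq-\Phi(q,r),$$
where $q=q_u(T+rY)$ solves $\Phi_t(q,r)=u$. The first derivatives of $\Phi$ are
$$\Phi_t=\int\!\!\int_{-\infty}^{t-ry}p(s,y)\,ds\,dy,\qquad \Phi_r=-\int y\int_{-\infty}^{t-ry}p(s,y)\,ds\,dy.$$

A line through the interior of the support meets the discontinuities of $p$ in at most two points. By dominated convergence, $\Phi$ is therefore $C^2$ near $(q,r)$. Writing $m_j=\int y^jp(t-ry,y)\,dy$, its second derivatives are
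$$\Phi_{tt}=m_0>0,\qquad \Phi_{tr}=-m_1,\qquad \Phi_{rr}=m_2.$$

The implicit function theorem gives $dq/dr=m_1/m_0$. Hence $dG_u/dr=-\Phi_r(q,r)$, and
$$\frac{d^2G_u}{dr^2}=-m_2+\frac{m_1^2}{m_0}=-M_{p_r}(q).\qquad∎$$

### Proof of Lemma 3

If $u_0=0$, then $d\phi\le0$ and the claim is immediate. If $u_0=1$, then $d\phi\ge0$, and (5) forces $d\phi=0$.

Otherwise let $\kappa=k(u_0)/(1-u_0)^{3/2}\ge0$. The function $k(u)-\kappa(1-u)^{3/2}$ is nonpositive on $(0,u_0)$, where $d\phi\ge0$. It is nonnegative on $(u_0,1)$, where $d\phi\le0$, and it vanishes at $u_0$. By (5),
$$\int k\,d\phi\ \le\ \kappa\int(1-u)^{3/2}\,d\phi\ \le\ 0.\qquad∎$$
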